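# What the Horizon Is Worth: The Limits of Learning and Earning in Any Growing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential decisions about an unknown parameter when the stakes, the noise level and the observation model change over time in an arbitrary known way. Zhu & Zheng (2020) found one such problem, linear pricing under polynomial growth, in which knowing the horizon changes the order of regret. We give a general theory. For Gaussian models of small covering and eluder dimension, with arbitrary losses, we characterize the achievable regret curves by a deterministic design problem: fix a hypothesis, choose all actions in advance, and pay each alternative's loss until the design has separated it from the hypothesis. For linear and generalized linear models, the characterization is tight up to factors polynomial in the dimension and $\log T$. We then classify the value of the horizon under rising stakes. It improves the regret exponent at some growth rate if and only if, in the stationary problem, simple regret has a better exponent than average regret. The possible dependences on the growth rate are exactly the nondecreasing 1-Lipschitz functions, after a change of variables. Finally, we compute the fixed-time exponent of growing linear bandits on arbitrary compact action sets, and show that multi-armed bandits have a polynomial horizon gap when the noise grows slowly.

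## 1. Introduction

A seller who learns demand by experimenting with prices must decide how much to experiment. In a growing market the seller must also decide when. Early experiments risk little revenue, while later ones may be more precise, and an opportunity for cheap information may never return. The general theories of exploration do not address this choice, since they treat all periods alike.

Zhu & Zheng (2020) showed that timing can change the order of regret. They studied linear demand whose mean grows as $t^\gamma$ and whose noise grows as $t^\alpha$, with $\alpha<\gamma+\frac12$. The optimal regret exponent is $\alpha+\frac12$ if the horizon is unknown (*any-time*), and

$$\min\Big\{\alpha+\frac12,\ \frac{(\gamma+1)^2}{3\gamma-2\alpha+2}\Big\}\tag{1}$$

if it is known (*fixed-time*). They reported no such gap for multi-armed bandits (MAB) and asked what accounts for the difference.

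This paper answers the two general questions behind these examples. Which regret curves can be achieved when the cost and value of information vary over time? And for which problems does the horizon matter?

### 1.1. Related Work

Stationary pricing with linear demand has regret of order $\sqrt T$, up to logarithms (Keskin & Zeevi, 2014). Unequal stakes have been studied for particular demand models, under growth by Zhu & Zheng (2020) and under discounting by Feng et al. (2024).

The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021; 2023; Chen et al., 2024). Its constrained form evaluates a design against the models that the design cannot distinguish from a reference model. Our formula is a dynamic version of that idea. The coefficient concerns a fixed decision problem. Its extension by Chen & Rakhlin (2025) lets an adversary change the model within a fixed constraint set, but it does not describe a schedule of stakes and precisions. The same holds for linear partial monitoring (Kirschner et al., 2023). Attaching a design to each hypothesis goes back to Chernoff (1959) and Graves & Lai (1997), and Wagenmaker & Foster (2023) give a finite-time stationary theory. We allow arbitrary time variation, arbitrary losses and instance-dependent targets. In exchange we assume bounded eluder dimension (Russo & Van Roy, 2013), which the decision-estimation bounds do not need.

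In stationary problems the doubling trick preserves polynomial regret rates (Besson & Kaufmann, 2018). The horizon is known to matter for regret tails (Salomon & Audibert, 2011) and for arms that improve when pulled (Amichay & Mansour, 2025). Bubeck et al. (2011) study the tension between simple and cumulative regret. We know of no earlier classification of the value of the horizon under growth.

### 1.2. Our Contribution

**A General Characterization:** Every adaptive policy yields open-loop plans with comparable guarantees (Theorem 1), and every family of plans yields a policy (Theorem 2). Both statements hold for all parameters and all intermediate horizons at once.

**The Value of the Horizon:** For a stationary experiment with polynomially rising stakes, we determine exactly when the horizon improves the regret exponent, and all ways in which that exponent can depend on the growth rate (Theorem 3).

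**Explicit Rates:** For linear bandits, one smoothness index determines the fixed-time exponent. Pricing and MAB are its two extremes (Theorem 4). For MAB with $\gamma>\alpha+\frac12$, we show that the reported absence of a gap is incorrect (Proposition 1).

### 1.3. Structures and Notation

Section 2 defines the model. Section 3 states the characterization and the classification, Section 4 treats linear bandits, and Section 5 concludes. All proofs are in the supplementary material after the references.

We write $\|\cdot\|$ for the Euclidean or operator norm and $x\wedge y=\min\{x,y\}$. When a measure is substituted for an action, the function is integrated against it. Throughout, $\kappa=\gamma+1$ and $\eta=2\gamma-2\alpha+1$.

## 2. The Decision Problem

**Model Description** A parameter $\theta\in\Theta$ is unknown. In period $t$ the learner takes an action $a_t\in\mathcal A$, incurs a loss $\Delta_t(a_t,\theta)\ge0$, and observes only

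$$y_t=f_t(a_t,\theta)+\xi_t.$$

The $\xi_t$ are independent standard Gaussian vectors, so noise scales are absorbed in $f_t$. The functions $f_t$ and $\Delta_t$ are known and measurable in the action, and $L_t=\sum_{s\le t}\sup\Delta_s$ is finite. No relation between different periods is assumed.

*Polynomial growth* is the special case

$$f_t=t^{\gamma-\alpha}f,\qquad \Delta_t=t^\gamma\Delta,\qquad 0\le\Delta\le1,\qquad \gamma\ge0,\quad 0\le\alpha<\gamma+\tfrac12.\tag{2}$$

The pricing problem of Zhu & Zheng (2020) has $f(p,\theta)=(\theta_1-\theta_2p)/\sigma$ and $\Delta$ proportional to $\theta_2(p-\theta_1/(2\theta_2))^2$. The general model also includes their intercept extension, several products, seasonality and product life cycles.

**Policies and Regret** A policy selects actions, possibly at random, from past observations. A fixed-time policy may depend on the horizon $T$, and an any-time policy may not. We set

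$$R_t^\pi(\theta)=\mathbb E^\pi_\theta\sum_{s\le t}\Delta_s(a_s,\theta),\qquad R_T^*=\inf_\pi\sup_\theta R^\pi_T(\theta).$$

**Plans** A *plan* is a deterministic sequence $\mu=(\mu_1,\dots,\mu_T)$ of distributions on $\mathcal A$. Its information for separating $\theta$ from $\theta'$ is

$$I_t(\mu;\theta,\theta')=\sum_{s\le t}\iota_s(\mu_s;\theta,\theta'),\qquad \iota_s(a;\theta,\theta')=1\wedge\|f_s(a,\theta)-f_s(a,\theta')\|^2 .$$

A plan made for the hypothesis $\theta$ pays the loss under $\theta'$ until this information exceeds a level $b$:

$$\operatorname{cost}^b_t(\mu;\theta,\theta')=\sum_{s\le t}\Delta_s(\mu_s,\theta')\,\mathbf 1\{I_{s-1}(\mu;\theta,\theta')\le b\}.$$

A period is *charged* if its indicator equals one. The *plan value* is

$$\mathsf V_T(b)=\sup_\theta\ \inf_\mu\ \sup_{\theta'}\ \operatorname{cost}_T^b(\mu;\theta,\theta').\tag{3}$$

It involves no observations and no adaptivity, and each hypothesis is treated separately.

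For example, take pricing with $\alpha=\gamma$, and perturb the optimal price for $\theta$ by $\pm\sqrt{e_t}$. In a charged period, $\|\theta-\theta'\|^2=O(b/\sum_{s<t}e_s)$. At a constant level, the choice $e_t\propto t^{-1/2}$ therefore costs $O(t^{\gamma+1/2})$ up to every time $t$. The choice $e_t\propto\mathbf 1\{t\le n\}$ costs $O(n^{\gamma+1}+T^{\gamma+1}/n)$. These give the two terms of (1).

**Complexity** Fix $T$ and $\delta\in(0,1)$. A *difference* is a function $h(z)=f_t(a,\theta)-f_t(a,\theta')$ of $z=(t,a)$, $t\le T$. We call $D\ge\max\{10^4,\log(T/\delta)\}$ a *complexity bound* if the following hold with $\tau=\delta/(D^3T)$.

1. *Covering.* There is $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le e^D$ such that every $\theta$ has some $\bar\theta\in\mathcal N$ with $\|f_t(a,\theta)-f_t(a,\bar\theta)\|\le\tau$ for all $a$ and $t\le T$.
2. *Eluder dimension.* If $r\in[\tau,1)$, and points $z_1,\dots,z_n$ and differences $h_1,\dots,h_n$ satisfy $\sum_{j<i}\|h_i(z_j)\|^2\le r<\|h_i(z_i)\|^2$ for all $i$, then $n\le D$.

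Neither condition involves the losses. Below, $D$ denotes any complexity bound.

## 3. Main Results

We begin with two lemmas, both adapted from Russo & Van Roy (2013). The first covers linear and generalized linear models with arbitrary time-varying features.

**Lemma 1.** *Let $M,\Lambda\ge1$ and let $\Theta\subset\mathbb R^d$ have diameter at most $M$. Suppose that matrices $X_t(a)$ of norm at most $M$ satisfy*

$$\|X_t(a)(\theta-\theta')\|\le\|f_t(a,\theta)-f_t(a,\theta')\|\le\Lambda\|X_t(a)(\theta-\theta')\|.$$

*Then one can take $D=O(\Lambda^2d\log(2d\Lambda MT/\delta))$.*

**Lemma 2.** *Let $b\ge1$. If points $z_i$ and differences $h_i$ satisfy $\sum_{j<i}1\wedge\|h_i(z_j)\|^2\le b$ for all $i\le n$, then $\sum_{i\le n}1\wedge\|h_i(z_i)\|^2\le n\tau+4bD^2$.*

### 3.1. Lower Bound: From Policies to Plans

**Theorem 1.** *For every policy $\pi$ and every $\theta\in\Theta$ there is a plan $\mu$ such that*

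$$\operatorname{cost}_t^{D^{-5}}(\mu;\theta,\theta')\le6R_t^\pi(\theta')+6\delta L_t\qquad\text{for all }\theta'\in\Theta,\ t\le T.$$

The obvious candidate for $\mu_t$ is the law of $a_t$ under $\theta$. A total variation comparison with $\theta'$ then leaves an additive error proportional to the largest loss, which can far exceed the regret. We instead discard, period by period, the trajectories that learn unusually much about the alternatives not yet separated. At least half the probability survives, and on it the relevant likelihood ratios are bounded below. This gives a multiplicative comparison for every nonnegative loss. The remaining term $\delta L_t$ is negligible in the models of Lemma 1, where $\delta$ enters $D$ through a logarithm.

### 3.2. Upper Bound: From Plans to a Policy

Suppose that each hypothesis $\theta$ has a plan $\mu^\theta$. Following the plan of the current estimate can fail in two ways. That plan may rely on early experiments that were never made. Also, a policy that switches between plans may meet each one in its most expensive periods.

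Algorithm 1 runs multiplicative weights (Freund & Schapire, 1997) over the plans and rewards them only for information.

---

**Algorithm 1** Information-Weighted Plans

**Input:** plans $\mu^\vartheta$ for $\vartheta\in\mathcal N$. Set $\mathcal C_1=\mathcal N$ and $W_1\equiv1$.

**for** $t=1,\dots,T$ **do**

1. Draw $\vartheta$ with probability $\psi_t(\vartheta)\propto W_t(\vartheta)\mathbf 1\{\vartheta\in\mathcal C_t\}$. Play $a_t\sim\mu_t^\vartheta$ and observe $y_t$.
2. Let $w_t(a)=\max_{\vartheta,\vartheta'\in\mathcal C_t}\iota_t(a;\vartheta,\vartheta')$.
3. For every $\vartheta$, set $\phi_t(\vartheta)=w_t(\mu_t^\vartheta)/D^2$ and $W_{t+1}(\vartheta)=W_t(\vartheta)(1+\phi_t(\vartheta))$.
4. With $E_t(\vartheta)=\sum_{s\le t}\|y_s-f_s(a_s,\vartheta)\|^2$, set $\mathcal C_{t+1}=\{\vartheta\in\mathcal C_t:E_t(\vartheta)\le\min_{\mathcal C_t}E_t+8D\}$.

**end for**

---

**Theorem 2.** *For every family of plans $(\mu^\theta)_{\theta\in\Theta}$, the policy $\pi$ of Algorithm 1 satisfies*

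$$R^\pi_t(\theta')\le D^2\sup_\theta\operatorname{cost}_t^{D^4}(\mu^\theta;\theta,\theta')+3\delta L_t\qquad\text{for all }\theta'\in\Theta,\ t\le T.$$

By Lemma 2, the algorithm's total reward is small. This resolves both difficulties. No surviving plan can have earned much more, so none has separated its hypothesis from the truth, and its actions are still covered by its cost. Moreover, the weights move little in total, so the algorithm pays for at most $D^2$ plans. Slow movement of multiplicative weights was used to control switching costs by Geulen et al. (2010).

Taking worst cases in the two theorems gives the following.

**Corollary 1.** $\ \frac16\mathsf V_T(D^{-5})-\delta L_T\le R_T^*\le D^2\,\mathsf V_T(D^4)+3\delta L_T$.

In general the two sides use different levels. Under polynomial growth a single level suffices.

**Corollary 2.** *Assume (2), with $T\ge2$ and $\delta=T^{-\kappa}$. There is $c=c(\alpha,\gamma)$ such that the following hold for every target $B(t,\theta')\ge1$, with inequalities understood for all $\theta'$ and $t\le T$.*

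- *If a policy has $R_t^\pi(\theta')\le B(t,\theta')$, then each $\theta$ has a plan with $\operatorname{cost}^1_t(\mu;\theta,\theta')\le D^cB(t,\theta')$.*
- *If each $\theta$ has a plan with $\operatorname{cost}^1_t(\mu;\theta,\theta')\le B(t,\theta')$, then a policy has $R_t^\pi(\theta')\le D^cB(t,\theta')$.*

For a fixed model as in Lemma 1, $D^c$ is a power of $\log T$. Up to this factor, plans determine the minimax regret and every trade-off between horizons or between instances.

### 3.3. Fixed-time versus Any-time

We now take $\alpha=\gamma$ in (2). The observation model is then stationary and the stakes are $t^{\kappa-1}$.

The *fixed-time rate* $x(\kappa)$ is the supremum of $x\le\kappa$ such that $R_T^*=O(T^{\kappa-x})$. The *any-time rate* is defined in the same way, with one policy required to work for all $T$. The stationary problem has two rates of its own. The *cumulative rate* is $\rho_{\rm c}=x(1)$. The *simple rate* $\rho_{\rm s}$ is the supremum of $x$ such that, after $n$ free experiments, one can recommend an action with worst-case expected loss $O(n^{-x})$. Define the *growth spectrum* by

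$$g(u)=1/x(1/u)\quad(0<u\le1),\qquad g(0)=1/\rho_{\rm s}.$$

**Theorem 3.** *For every problem with $0<\rho_{\rm c}<1$:*

*(a) The any-time rate equals $\rho_{\rm c}$ for every $\kappa\ge1$.*

*(b) The spectrum is nondecreasing and 1-Lipschitz on $[0,1]$, with $g(1)=1/\rho_{\rm c}>1$.*

*Conversely:*

*(c) Every nondecreasing 1-Lipschitz function $g$ on $[0,1]$ with $g(1)>1$ is the spectrum of a problem whose mean observation is linear in a two-dimensional parameter.*

Parts (a) and (b) use neither a complexity bound nor Gaussian noise. The theorem has three consequences.

1. The horizon improves the exponent at some growth rate **if and only if $\rho_{\rm s}>\rho_{\rm c}$**. It then does so exactly for $\kappa>\kappa_0$, where $1\le\kappa_0\le(1/\rho_{\rm c}-1/\rho_{\rm s})^{-1}$.
2. Linear pricing has $\rho_{\rm s}=1$ and $\rho_{\rm c}=\frac12$. This forces $g(u)=1+u$, which is (1) at $\alpha=\gamma$. Quadratic loss alone does not create a gap: for general smooth, strongly concave rewards both rates are $\frac12$ (Shamir, 2013).
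3. When $0<1/\rho_{\rm c}-1/\rho_{\rm s}<1$, the stationary rates do not determine the regret exponent under growth, and the spectrum can have infinitely many kinks. A quantity that accounts for timing, such as (3), is therefore needed.

## 4. Comparison of Pricing and MAB Settings

Let $\mathcal A\subset\mathbb R^d$ be compact and span $\mathbb R^d$. The observed reward is $t^\gamma\langle a_t,\theta\rangle+t^\alpha\xi_t$, with any $\gamma\ge0$ and $0\le\alpha<\gamma+\frac12$. Put $v(\theta)=\max_a\langle a,\theta\rangle$ and $\Delta(a,\theta)=v(\theta)-\langle a,\theta\rangle$. Define

$$\Gamma(\theta,\theta')=v(\theta)+v(\theta')-v(\theta+\theta')=\min_a\,[\Delta(a,\theta)+\Delta(a,\theta')].$$

Let $\Theta$ be compact with $v>0$ on $\Theta$, and let $\Theta_r$ be its closed $r$-neighborhood. The *smoothness index* $q$ is the supremum of $q'$ such that $\Gamma(\theta,\theta')=O(\|\theta-\theta'\|^{q'})$ on some $\Theta_r$. Since $v$ is Lipschitz and homogeneous, $q'=1$ is always admissible. We assume $q\le2$, which excludes only locally affine $v$.

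To remove boundary effects, let $\beta_{\rm fix}$ and $\beta_{\rm any}$ be the limits as $r\downarrow0$ of the optimal regret exponents on $\Theta_r$. Here the optimal exponent is the infimum of $\beta$ for which worst-case regret $O(T^\beta)$ is achievable.

**Theorem 4.** *For every such linear bandit,*

$$\beta_{\rm fix}=\min\Big\{\alpha+\frac12,\ \frac{(\gamma+1)^2}{\gamma+1+q(\gamma-\alpha+\frac12)}\Big\},\qquad \alpha+\frac12\le\beta_{\rm any}\le\max\Big\{\alpha+\frac12,\gamma\Big\}.$$

Up to a bounded factor in the noise, pricing has actions $(p,-p^2)$ and $v=\theta_1^2/(4\theta_2)$. Thus $q=2$, and we recover (1). MAB has $q=1$ when $\Theta$ contains a tie between best arms. The $\ell_p$ balls with $2<p<\infty$, $d\ge2$ and $\Theta$ the unit sphere give the intermediate values $q=p/(p-1)$.

The term $\gamma$ in the any-time bound cannot be removed.

**Proposition 1.** *For Gaussian MAB with $K\ge2$ arms and means in $[0,1]^K$, the fixed-time exponent is $\alpha+\frac12$ and the any-time exponent is $\max\{\alpha+\frac12,\gamma\}$.*

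An any-time policy can never abandon an arm for good, and one pull at time $t$ already costs order $t^\gamma$. Hence the any-time bound $O(\sqrt K\,T^{\alpha+1/2}\log T)$ on expected regret in Theorem 6 of Zhu & Zheng (2020) cannot hold when $\gamma>\alpha+\frac12$. Pricing avoids this effect because a price experiment can be arbitrarily small.

## 5. Conclusion and Future Work

In Gaussian models of low complexity, the regret curves of adaptive policies are described by open-loop plans, however the environment varies over time. Under rising stakes, the horizon improves the regret exponent at some growth rate exactly when free exploration learns at a faster rate than exploration that is paid for.

Several questions remain. We have not optimized the powers of $D$. Algorithm 1 enumerates a net and is inefficient in high dimension. It also needs an upper bound on the horizon, although its guarantee holds at every earlier time. The classification in Theorem 3 is proved for $\alpha=\gamma$, and the exact any-time exponent for general action sets is open when $\gamma>\alpha+\frac12$.

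## Supplementary Material

### A. Preliminaries

**Proof of Lemma 1.** A maximal $\tau/(\Lambda M)$-separated subset of $\Theta$ is a cover with at most $(1+2\Lambda M^2/\tau)^d$ points.

Take a sequence as in the eluder condition. Let $x_i$ be the parameter difference defining $h_i$, let $X_i$ be the matrix at $z_i$, and set $V_i=\tau M^{-2}I+\sum_{j\le i}X_j^\top X_j$. Then $x_i^\top V_{i-1}x_i\le2r$ and $\|X_ix_i\|^2>r/\Lambda^2$. Hence $\det V_i\ge(1+\frac1{2\Lambda^2})\det V_{i-1}$. Since $\det V_n/\det V_0\le(1+nM^4/\tau)^d$, we get $n\le3\Lambda^2d\log(1+nM^4/\tau)$. Both conditions therefore hold for the stated $D$ with a large enough absolute constant. ∎

**Proof of Lemma 2.** Fix $r\in[\tau,1)$. Place the indices with $\|h_i(z_i)\|^2>r$, in order, into $\lfloor b/r\rfloor+1$ lists. When $i$ arrives, the sum of $1\wedge\|h_i(z_j)\|^2$ over some list is less than $r$. Put $i$ in that list. Since $r<1$, no term of this sum is truncated, so each list satisfies the eluder condition and has length at most $D$.

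There are thus at most $2Db/r$ such indices. Integrating over $r$ bounds the sum by $n\tau+2Db\log(1/\tau)$. Finally, $\log(1/\tau)\le D+3\log D\le2D$. ∎

We use three further facts.

**(F1)** Under any policy, the laws of the history under $\theta$ and $\bar\theta$ have KL divergence at most $T\tau^2/2$. By Pinsker's inequality their total variation distance is at most $\delta$.

**(F2)** By Minkowski's inequality, $\sqrt{I_t(\mu;\cdot,\cdot)}$ is a pseudometric. Also $\sqrt{I_t(\mu;\theta,\bar\theta)}\le\tau\sqrt T\le D^{-3}$.

**(F3)** Let the data come from $o\in\mathcal N$. For $\vartheta\in\mathcal N$ put

$$h_s^\vartheta=f_s(a_s,\vartheta)-f_s(a_s,o),\qquad M_t^\vartheta=\sum_{s\le t}\langle h^\vartheta_s,\,y_s-f_s(a_s,o)\rangle,\qquad Q_t^\vartheta=\sum_{s\le t}\|h_s^\vartheta\|^2 .$$

For fixed real $\lambda$, the process $\exp(\lambda M_t^\vartheta-\lambda^2Q_t^\vartheta/2)$ is a martingale with mean one. For $\lambda=1$ it is the likelihood ratio of $\vartheta$ to $o$. By Ville's inequality and a union bound, with probability at least $1-e^{-D}$,

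$$\lambda M_t^\vartheta-\lambda^2Q_t^\vartheta/2\le2D\qquad\text{for all }t\le T,\ \vartheta\in\mathcal N.\tag{4}$$

### B. Proof of Theorem 1

Run $\pi$ under $o=\bar\theta$. Let $G_0$ be the sure event and $S_0=\mathcal N$. Define recursively

$$\nu_t(\cdot)=\mathbb P_o(G_{t-1},\,a_t\in\cdot),\qquad S_t=\{\vartheta\in\mathcal N:I_t(\nu;o,\vartheta)\le4D^{-5}\},$$

$$w_t(a)=\max_{\vartheta\in S_t}\iota_t(a;o,\vartheta),\qquad U_t=\sum_{s\le t}w_s(a_s),$$

$$G_t=G_{t-1}\cap\{U_t\le\tfrac1{4D}\}\cap\{M_t^\vartheta\ge-1\text{ for all }\vartheta\in S_t\}.$$

The subprobability measures $\nu_t$ are deterministic. So are the sets $S_t$, which decrease and contain $o$. If $U_t\le\frac1{4D}$ and $\vartheta\in S_t$, then $\iota_s(a_s;o,\vartheta)\le w_s(a_s)<1$ for all $s\le t$. No truncation occurs, and therefore

$$Q_t^\vartheta\le\tfrac1{4D}.\tag{5}$$

**Step 1: $\sum_tw_t(\nu_t)\le\frac1{16D}$.** Let $m=\lfloor D^5/4\rfloor$. For each $t$, make $m$ independent draws from $\nu_t$, where the missing mass produces no point. List the resulting points $(t,a)$ in order of $t$.

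Fix $\vartheta\in\mathcal N$, and sum $\iota_t(a;o,\vartheta)$ over the points from periods with $\vartheta\in S_t$. This is a sum of independent $[0,1]$ variables with total mean at most $4mD^{-5}\le1$. Its exponential moment is at most $e^{e-1}$, so it exceeds $3D$ with probability at most $e^{2-3D}$. With probability at least $1-e^{2-2D}$, all these sums are at most $3D$.

On that event, apply Lemma 2 with $b=3D$, using at each point a maximizer in the definition of $w_t$. The sum of $w_t(a)$ over the list is then at most $mT\tau+12D^3$. In any case it is at most $mT\le D^5e^D$. Taking expectations and dividing by $m\ge D^5/5$ gives

$$\sum_tw_t(\nu_t)\le T\tau+\frac{12D^3+1}{m}\le\frac{66}{D^2}\le\frac1{16D}.$$

**Step 2: $\mathbb P_o(G_T)\ge\frac12$.** If $G_{t-1}$ holds and $U_t>\frac1{4D}$ for some $t$, then $\sum_s\mathbf 1_{G_{s-1}}w_s(a_s)>\frac1{4D}$. By Step 1 and Markov's inequality, this has probability at most $\frac14$.

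When $U_t\le\frac1{4D}$, inequality (4) with $\lambda=-4D$ and (5) give $M_t^\vartheta\ge-1$ for all $\vartheta\in S_t$. Hence $\mathbb P_o(G_T)\ge\frac34-e^{-D}$.

**Step 3: change of measure.** Define the plan $\mu_t=\nu_t/\mathbb P_o(G_{t-1})$, so that $\nu_t\le\mu_t\le2\nu_t$. Suppose that $I_{t-1}(\mu;\theta,\theta')\le D^{-5}$, and let $\vartheta$ be the net point of $\theta'$. By (F2),

$$\sqrt{I_{t-1}(\nu;o,\vartheta)}\le D^{-5/2}+2D^{-3}\le2D^{-5/2}.$$

Thus $\vartheta\in S_{t-1}$. The likelihood ratio of the history up to and including $a_t$ is $\exp(M^\vartheta_{t-1}-Q^\vartheta_{t-1}/2)$. On $G_{t-1}$ it is at least $\frac13$, by (5). Using (F1) in the last step,

$$\Delta_t(\mu_t,\theta')\le2\,\mathbb E_o[\mathbf 1_{G_{t-1}}\Delta_t(a_t,\theta')]\le6\,\mathbb E_\vartheta\Delta_t(a_t,\theta')\le6\,\mathbb E_{\theta'}\Delta_t(a_t,\theta')+6\delta\sup\Delta_t .$$

Summing over the charged periods proves the theorem. ∎

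### C. Proof of Theorem 2

Let $o$ be the net point of $\theta'$. By (F1), at a cost of $\delta L_t$ we may let the data come from $o$, while still measuring losses at $\theta'$. Put $\bar\phi_t=\sum_\vartheta\psi_t(\vartheta)\phi_t(\vartheta)$ and $Z_t=\sum_{\vartheta\in\mathcal C_t}W_t(\vartheta)$. The sets $\mathcal C_t$ are nonempty, so $Z_t\ge1$.

**Step 1: the total reward is small.** Assume (4) with $\lambda=\frac12$. Then

$$E_t(\vartheta)-E_t(o)=Q_t^\vartheta-2M_t^\vartheta\ge Q_t^\vartheta/2-8D.$$

So $o$ is never removed, and $Q_{t-1}^\vartheta\le32D$ for every $\vartheta\in\mathcal C_t$. The squared differences of any two members of $\mathcal C_t$ on past actions therefore sum to at most $128D$. Lemma 2 gives $\sum_tw_t(a_t)\le513D^3$.

The variable $Y_t=w_t(a_t)/D^2\in[0,1]$ has conditional mean $\bar\phi_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar\phi_s/2-Y_s)$ is a supermartingale. Outside a further event of probability $e^{-D}$,

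$$\sum_{t\le T}\bar\phi_t\le2\sum_{t\le T}Y_t+2D\le1028D.\tag{6}$$

Let $\mathcal G$ be the event that (4) and (6) hold. Its complement has probability at most $2e^{-D}\le2\delta$. Steps 2 and 3 are on $\mathcal G$.

**Step 2: surviving plans are still charged.** We have $Z_{t+1}\le Z_t(1+\bar\phi_t)$, so $Z_t\le e^{1029D}$. Let $\vartheta\in\mathcal C_t$. Both $\vartheta$ and $o$ lie in $\mathcal C_s$ for all $s\le t$, and so

$$I_{t-1}(\mu^\vartheta;\vartheta,o)\le D^2\sum_{s<t}\phi_s(\vartheta)\le2D^2\log W_t(\vartheta)\le2058D^3 .$$

By (F2) and $D\ge10^4$, it follows that $I_{t-1}(\mu^\vartheta;\vartheta,\theta')\le D^4$.

**Step 3: the weights move little.** Let $\psi_t'=\psi_t(1+\phi_t)/(1+\bar\phi_t)$. Then $\sum_\vartheta(\psi'_t-\psi_t)_+\le\bar\phi_t$. The distribution $\psi_{t+1}$ is $\psi'_t$ conditioned on $\mathcal C_{t+1}$, a set of mass $p_t=Z_{t+1}/(Z_t(1+\bar\phi_t))$. Hence

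$$\sum_\vartheta(\psi_{t+1}-\psi'_t)_+=1-p_t\le-\log p_t\le\log(Z_t/Z_{t+1})+\bar\phi_t.$$

Summing over $t$ and using (6),

$$\sum_\vartheta\max_{t\le T}\psi_t(\vartheta)\le1+\log Z_1+2\sum_t\bar\phi_t\le D^2 .$$

**Step 4: conclusion.** The expected loss up to time $t$ equals the expectation of $\sum_{s\le t}\sum_\vartheta\psi_s(\vartheta)\Delta_s(\mu_s^\vartheta,\theta')$. This sum never exceeds $L_t$. On $\mathcal G$, Step 2 bounds it by

$$\sum_\vartheta\Big(\max_{s\le T}\psi_s(\vartheta)\Big)\operatorname{cost}_t^{D^4}(\mu^\vartheta;\vartheta,\theta').$$

Step 3 completes the proof. ∎

### D. Proof of Corollary 2

We show that slowing a plan down raises its level at a polynomial cost. Let $b<b'$, let $m$ be even, and put $\mu'_t=\mu_{\lceil t/m\rceil}$.

The last $m/2$ periods of the $j$-th block lie in $[mj/2,mj]$. In those periods $t^{\eta-1}\ge2^{-\eta}m^{\eta-1}j^{\eta-1}$, and so $\iota_t\ge(1\wedge2^{-\eta}m^{\eta-1})\,\iota_j$. Consequently

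$$I_{mj}(\mu';\theta,\theta')\ge2^{-\eta-1}m^{1\wedge\eta}I_j(\mu;\theta,\theta').$$

Choose the least even $m$ for which this factor is at least $b'/b$. If a period of block $j$ is charged to $\mu'$ at level $b'$, then period $j$ is charged to $\mu$ at level $b$. The stakes in block $j$ sum to at most $m^\kappa j^\gamma$. Therefore

$$\operatorname{cost}_t^{b'}(\mu';\theta,\theta')\le m^\kappa\operatorname{cost}_t^b(\mu;\theta,\theta').$$

Apply this with $(b,b')=(D^{-5},1)$ after Theorem 1, and with $(b,b')=(1,D^4)$ before Theorem 2. In both cases $m^\kappa$ is at most a power of $D$ depending only on $\alpha$ and $\gamma$. Finally, $\delta L_t\le1\le B$. ∎

### E. Proof of Theorem 3

**Part (a).** Let $x<\rho_{\rm c}$. On each block $[2^j,2^{j+1})$, restart a policy with unweighted regret $O(2^{j(1-x)})$. Its weighted regret is $O(2^{j(\kappa-x)})$, and the total is $O(T^{\kappa-x})$.

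Conversely, suppose that an any-time policy has regret $O(T^{\kappa-x})$ for some $x\in(\rho_{\rm c},1)$. Its unweighted regret on block $j$ is $O(2^{j(1-x)})$. Summing gives unweighted regret $O(T^{1-x})$, which contradicts $x>\rho_{\rm c}$.

**Part (b).** Raising $\kappa$ to $\kappa'$ multiplies regret by at most $T^{\kappa'-\kappa}$, so $x(\cdot)$ is nondecreasing. A policy with regret $O(n^{\kappa-x})$ yields a recommendation with loss $O(n^{-x})$: output $a_t$ with probability proportional to $t^{\kappa-1}$. Thus $x(\kappa)\le\rho_{\rm s}$, and $g$ is nondecreasing on $[0,1]$.

Now let $0<u<u'\le1$, $\kappa=1/u$, $\kappa'=1/u'$ and $0<x<x(\kappa)$. Facing the stakes $t^{\kappa'-1}$, run for $n$ periods a policy whose $\kappa$-regret is $O(n^{\kappa-x})$. Then repeat its recommendation. With $n_0=n^{1-xu}$, the first $n$ periods cost at most

$$n_0^{\kappa'}+n_0^{\kappa'-\kappa}\,O(n^{\kappa-x})=O(n_0^{\kappa'}).$$

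The remaining periods cost $O(T^{\kappa'}n^{-x})$. Take $n=\lceil T^z\rceil$ with $z=1/(1+x(u'-u))$. Both terms are $O(T^{\kappa'-zx})$, and $zx\le\kappa'$. Therefore $g(u')\le1/(zx)=1/x+u'-u$. Letting $x\uparrow x(\kappa)$ gives the Lipschitz bound.

For $u=0$, use the same calculation with $x<\rho_{\rm s}$, $n_0=n$, and a procedure with simple regret $O(n^{-x})$.

**Part (c).** Put $k(c)=g(c)-c$. This function is nonincreasing and 1-Lipschitz, and $k(1)>0$. Take parameters $(c,z)\in(0,1]\times[0,1]$, actions $(e,y)\in[0,1]^2$, and

$$f=(c,\sqrt e\,z),\qquad\Delta=\tfrac12\big(e^{1/c}+|y-z|^{2/k(c)}\big).$$

Fix $u\in(0,1]$, $\kappa=1/u$ and $x=1/g(u)<\kappa$. With $\delta=T^{-\kappa}$, Lemma 1 gives $D=O(\log T)$. We show that $R_T^*=T^{\kappa-x+o(1)}$. This identifies the spectrum on $(0,1]$, and part (b) extends the identity to $0$ by continuity.

*Upper bound.* Set $n_0=T^{1-xu}=T^{xk(u)}$ and $\ell_t=1\wedge(n_0/t)^\kappa$. For $t\le T$ we have $\ell_t\ge t^{-x}\ge T^{-x}$. For every $c$,

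$$\max\{n_0,\,t\ell_t^c\}\ge\ell_t^{-k(c)}.\tag{7}$$

Indeed, if $c\ge u$, then $n_0\ge\ell_t^{-k(u)}\ge\ell_t^{-k(c)}$. If $c\le u$, then $t\ge\ell_t^{-g(u)}\ge\ell_t^{-g(c)}$.

Fix $\zeta>0$. The plan for $(c,z)$ plays $y=z$ and $e_t=\ell_t^{c+\zeta}$. The periods $t\le2n_0$ cost $O(n_0^\kappa)=O(T^{\kappa-x})$.

Suppose that a later period $t$ is charged at level $D^4$ against $(c',z')$. Then $n_0(c-c')^2\le D^4$, so $|c-c'|\le\zeta$ for large $T$. This gives $e_t^{1/c'}\le\ell_t$. Moreover, by (7),

$$\sum_{s<t}e_s\ge\tfrac12\max\{n_0,te_t\}\ge\tfrac12\ell_t^{\zeta-k(c)}.$$

Hence $(z-z')^2\le2D^4\ell_t^{k(c')-2\zeta}$, and

$$|z-z'|^{2/k(c')}\le\ell_t\,(2D^4T^{2x\zeta})^{1/k(1)}.$$

Since $\sum_tt^{\kappa-1}\ell_t\le T^{\kappa-x}(1+\log T)$ and $\zeta$ is arbitrary, Theorem 2 gives $R_T^*\le T^{\kappa-x+o(1)}$.

*Lower bound.* Let a policy have worst-case regret $R$. Theorem 1 gives a plan for $(u,0)$ whose cost at level $D^{-5}$ is at most $P=6(R+1)$ against every parameter. All periods are charged against $(u,0)$ itself, so $\sum_tt^{\kappa-1}\mathbb E e_t^\kappa\le2P$, with expectations taken under the plan. By the inequalities of Jensen and Hölder,

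$$\sum_t\mathbb Ee_t\le(2P)^u\Big(\sum_{t\le T}1/t\Big)^{1-u}\le A:=(2P)^u(1+\log T).$$

All periods are therefore also charged against $(u,z')$, where $z'=(D^5A)^{-1/2}$. Every $y$ is at distance at least $z'/2$ from one of $0$ and $z'$. Adding the two costs gives

$$2P\ge\frac{T^\kappa}{2\kappa}\,(4D^5A)^{-1/k(u)}.$$

Thus $P^{g(u)/k(u)}\ge T^{\kappa-o(1)}$, that is, $P\ge T^{\kappa-x-o(1)}$. ∎

### F. Proof of Theorem 4

Constants $C$ do not depend on $T$. Take $q'\in(1,q)$, or $q'=1$ if $q=1$. Choose $r$ so small that, on $\Theta_r$, $\Gamma(\theta,\theta')\le C\|\theta-\theta'\|^{q'}$ and $v$ is bounded away from zero.

**Explore, then commit.** Cycle through a basis contained in $\mathcal A$ for $n$ periods. The weighted least squares estimate $\hat\theta$ is Gaussian with mean $\theta$ and covariance $O(n^{-\eta})$. Afterwards play an action $\hat a$ that is optimal for $\hat\theta$. We have

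$$\Delta(\hat a,\theta)\le\Delta(\hat a,\theta)+\Delta(\hat a,2\hat\theta-\theta)=\Gamma(\theta,2\hat\theta-\theta).$$

For $\theta\in\Theta_{r/2}$ this gives $\Delta(\hat a,\theta)\le C\|\hat\theta-\theta\|^{q'}$. (When $\|\hat\theta-\theta\|>r/4$, use that $\Delta$ is bounded.) The regret is $O(n^\kappa+T^\kappa n^{-q'\eta/2})$. Balancing the terms gives the exponent $\kappa^2/(\kappa+q'\eta/2)$. Now let $q'\to q$.

**Elimination.** We use standard phased elimination (see Lattimore & Szepesvári, 2020) on a window of periods ending by time $T$. Phase $j=0,1,\dots$ has $d2^j$ periods and a compact active set, initially $\mathcal A$. By Awerbuch & Kleinberg (2008), this set contains $d$ actions, possibly repeated, of which every active action is a linear combination with coefficients in $[-1,1]$.

Play each of them $2^j$ times, average the rewards divided by $t^\gamma$, and extend the estimates linearly. Let $\sigma_j$ be the largest value of $t^{\alpha-\gamma}$ in the phase. With probability at least $1-T^{-\kappa}$, in every phase all errors are at most $\varepsilon_j=C\sigma_j2^{-j/2}\sqrt{\log T}$. Keep the actions whose estimates are within $2\varepsilon_j$ of the best. An optimal action survives, and all survivors have $\Delta\le4\varepsilon_j$.

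On the window $[1,T]$, phase $j$ has $t\asymp2^j$, so the regret is $O(T^{\alpha+1/2}\sqrt{\log T})$. On a window $[n,2n)$, with $2n$ in place of $T$, the regret is $O(n^\gamma+n^{\alpha+1/2}\sqrt{\log 2n})$. Restarting on dyadic windows gives the any-time upper bound. These two bounds hold on every bounded parameter set.

**Lower bounds.** Let $\theta\in\Theta_{r/2}$ have an optimal action $a^*$. For $\|h\|\le r/2$ and any $a$,

$$\langle a-a^*,h\rangle-\Delta(a,\theta)\le\Gamma(\theta+h,\theta-h)\le C\|h\|^{q'}.$$

Take $h$ along $a-a^*$, with length a small constant times $\Delta(a,\theta)^{1/q'}$, or let $h\to0$ if $\Delta(a,\theta)=0$. This gives

$$\|a-a^*\|^2\le C\Delta(a,\theta)^c,\qquad c=2-2/q'\in[0,1].\tag{8}$$

For $q'=1$, (8) holds by boundedness, with $0^0=1$.

Fix $q''>q$. By the definition of $q$, there are pairs $\theta,\theta'\in\Theta_{r/2}$ with arbitrarily small $\varepsilon=\|\theta-\theta'\|>0$ and $\Gamma(\theta,\theta')\ge\varepsilon^{q''}$. Put $\theta''=\lambda\theta'$, where $\lambda=\langle a^*,\theta\rangle/\langle a^*,\theta'\rangle=1+O(\varepsilon)$. For small $\varepsilon$ we have $\theta''\in\Theta_r$ and

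$$\|\theta''-\theta\|\le C\varepsilon,\qquad\langle a^*,\theta''-\theta\rangle=0,\qquad\Delta(a,\theta)+\Delta(a,\theta'')\ge\varepsilon^{q''}/2\ \text{ for all }a.\tag{9}$$

By (8) and (9), the KL divergence between the laws of the history under $\theta$ and $\theta''$ is at most

$$C\varepsilon^2\sum_{t\le T}t^{\eta-1}\,\mathbb E_\theta\big[\Delta(a_t,\theta)^c\big].\tag{10}$$

Suppose that fixed-time policies have regret $O(T^\beta)$ on $\Theta_r$. We may assume $0<\beta<\kappa$. By concavity, a dyadic block $[n,2n)$ contributes at most $Cn^\eta(1\wedge T^\beta n^{-\kappa})^c$ to the sum in (10). This is largest at $n=T^{\beta/\kappa}$ or $n=T$. So (10) is at most $C\varepsilon^2T^\omega\log T$, where

$$\omega=\eta-(\kappa-\beta)\min\{\eta/\kappa,\,c\}>0.$$

Let $T$ be the largest integer with $\varepsilon^2T^\omega\log T\le1$. Then the divergence is bounded and $\varepsilon=T^{-\omega/2+o(1)}$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, together with (9), shows that the regrets under $\theta$ and $\theta''$ sum to $\Omega(T^\kappa\varepsilon^{q''})$. Letting $\varepsilon\to0$ gives $\kappa-\beta\le q''\omega/2$. A guarantee on one neighborhood holds on all smaller ones, so we may let $q',q''\to q$. This yields

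$$(\kappa-\beta)\min\{2/q+\eta/\kappa,\ 2\}\le\eta .$$

Since $\kappa-\eta/2=\alpha+\frac12$, this is the claimed lower bound on $\beta_{\rm fix}$.

Finally, suppose that an any-time policy has regret $O(T^\beta)$ with $\kappa-\beta>\eta/2$. Increasing $\beta$, we may assume $\kappa-\beta<\eta$. In the block estimate, $T^\beta$ can now be replaced by $n^\beta$. The argument then applies with $\omega=\eta-c(\kappa-\beta)>0$ and yields $2(\kappa-\beta)\le\eta$, a contradiction. ∎

### G. Proof of Proposition 1

The elimination policies of Section F give both upper bounds. Theorem 4 with $\Theta=\{(\frac12,\dots,\frac12)\}$, for which $q=1$, gives the lower bound $\alpha+\frac12$.

Suppose that an any-time policy has worst-case regret $O(T^\beta)$ with $\beta<\gamma$. Under $\theta=(\frac12,0,\dots,0)$, the expected number of pulls of arm 2 in $[2^j,2^{j+1})$ is $O(2^{j(\beta-\gamma)})$, which is summable. So for some $n$, the event $F$ that arm 2 is never pulled after period $n$ has $\mathbb P_\theta(F)>0$.

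Obtain $\theta'$ by raising the mean of arm 2 to $1$, and let $\mathcal L_n>0$ be the likelihood ratio of $\theta'$ to $\theta$ at time $n$. The ratio changes only when arm 2 is pulled. Hence

$$\mathbb P_{\theta'}(F)=\lim_{T\to\infty}\mathbb E_\theta\big[\mathcal L_n\mathbf 1\{\text{no pull of arm 2 in }(n,T]\}\big]=\mathbb E_\theta[\mathcal L_n\mathbf 1_F]>0.$$

On $F$, every period $t>n$ loses at least $t^\gamma/2$ under $\theta'$. The regret is therefore $\Omega(T^{\gamma+1})$, a contradiction. ∎
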